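# Varying-Scale Poisson Regression Without Smoothness: Minimax Rates and an Arithmetic Criterion for Nearly Root-n Inference

Claude

*Autonomous unpublished manuscript*

**Summary**

In a varying-scale generalized linear model, a linear index is multiplied by an unknown smooth scale. We ask what can be learned about the index when smoothness is replaced by replication. Each of $n$ units has its own scale and supplies a fixed number of log-linear Poisson counts at a common design. The scales are bounded and have variance bounded away from zero, but are otherwise arbitrary. Call a coefficient vector resonant if the ratios of its index values are all rational. If the open parameter set contains a resonant point, the minimax risk lies between $n^{-Ce_n}$ and $n^{-ce_n}$, where $e_n=(\log\log\log n/\log\log n)^{1/2}$. It therefore decreases more slowly than every power of $n$. Nevertheless, one uniformly valid confidence set has expected diameter at most $n^{-1/2+o(1)}$ at almost every coefficient vector. For designs satisfying a Liouville inequality, including all algebraic designs, we characterize the coefficient vectors at which this is possible. We also show that the design decides the minimax rate. For a dose slope in a bounded interval away from zero, no fixed number of equally spaced integer doses gives a polynomial rate, whereas the three doses $0,1,\sqrt2$ give $n^{-1/2+o(1)}$.

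**Some Key Words:** Diophantine approximation; Honest confidence set; Incidental parameters; Lee–Carter model; Minimax rate; Semiparametric mixture.

**Running Title:** Varying Scales Without Smoothness

## 1 INTRODUCTION

Heterogeneity in regression data often changes the size of covariate effects while preserving their proportions. Xie, Simpson and Carroll (2008) described this by the varying-scale generalized linear model
$$E(y\mid \mathbf x,\mathbf v,z)=\mu\{w(z)\,\mathbf x^T(1,\boldsymbol\beta^T)^T+\mathbf v^T\boldsymbol\delta\},\tag{1}$$
in which the first coefficient is fixed at one for identifiability. For scalar $z$ and a three times continuously differentiable $w$, they obtained root-n efficient estimators of $\boldsymbol\beta$ and $\boldsymbol\delta$.

Their examples concern animals and cities. There is often little reason for the scale of such a unit to be a smooth function of a recorded variable, but the unit can often be measured several times. This article asks whether a fixed number of measurements can take the place of smoothness. We study the Poisson case with log link. Given the scales $w_1,\ldots,w_n$, the responses are independent with
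$$y_{it}\sim\text{Poisson}\{\exp(w_i\eta_t+\mathbf v_t^T\boldsymbol\delta)\},\qquad \eta_t=\eta_t(\boldsymbol\beta)=\mathbf x_t^T(1,\boldsymbol\beta^T)^T,\tag{2}$$
for $i=1,\ldots,n$ and $t=1,\ldots,T$. The number $T$ and the design are fixed, and the $w_i$ are drawn independently from an unknown distribution $G$. Model (2) includes the Poisson Lee–Carter model of Brouhns, Denuit and Vermunt (2002), with exchangeable period effects.

This is an incidental parameter problem in the sense of Neyman and Scott (1948). Additive unit effects can be removed from Poisson regression by conditioning on the unit total (Hausman, Hall and Griliches, 1984). For multiplicative effects, Chen, Fernández-Val and Weidner (2021) let $T$ grow with $n$. The orthogonalized estimating equations of Bonhomme, Jochmans and Weidner (2026) allow $T$ to be an arbitrarily small power of $n$, but their general theory still needs it to grow.

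For fixed $T$, efficiency theory for mixtures (Lindsay, 1983; van der Vaart, 1996) conditions on a statistic sufficient for $w_i$, here $\sum_t\eta_ty_{it}$. When the $\eta_t$ are linearly independent over the rationals, this statistic determines all the counts, so conditioning leaves nothing. Ishwaran (1999) linked invertibility of a sufficient statistic to the failure of root-n estimation in other exponential family mixtures, and Chamberlain (2010) proved a zero information result for binary panels. These results do not say what rate is attainable in (2), and we know of no earlier determination of it.

The answer depends on arithmetic. Write $\|x\|$ for the distance from a real number $x$ to the nearest integer, and put
$$r_t=\eta_t/\eta_1,\qquad \rho_q(\boldsymbol\beta)=\max_{2\le t\le T}\|q\,r_t\|,\qquad q=1,2,\ldots.$$
We call $\boldsymbol\beta$ *resonant with denominator $q$* if $\rho_q(\boldsymbol\beta)=0$. Under the boundedness and nondegeneracy conditions of Section 3, root-n inference is possible at a resonant point. Points very close to it are so difficult that the minimax risk is $n^{-o(1)}$, and we find the exact order of the exponent. At a nonresonant point, confidence sets of diameter $n^{-1/2+o(1)}$ exist if
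$$\log\log\{1/\rho_q(\boldsymbol\beta)\}=o(q\log q)\qquad(q\to\infty).\tag{3}$$
Under a mild condition on the design, (3) is also necessary.

Several tools are borrowed. The reduction to a modulus of continuity follows Donoho and Liu (1991). Moment matching and polynomial approximation are standard for Poisson mixtures; see Wu and Yang (2016). Interpolating an auxiliary entire function at points $l+jr$ is a device from transcendence theory (Baker, 1975). The closest analytic work is Coman and Poletsky (2010), who showed that polynomial inequalities on the curve $(e^z,e^{rz})$ are governed by rational approximation of $r$. Their inequalities concern a single curve. We have to separate mixtures on two nearby curves from noisy moments, which leads to a different threshold.

Section 2 defines the procedures and Section 3 states the results. Section 4 applies them to particular designs, and Section 5 discusses their scope. All proofs are in the Appendix.

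## 2 ESTIMATION METHOD

Let $f_{\boldsymbol\beta,\boldsymbol\delta,G}$ be the probability mass function of $\mathbf y_i=(y_{i1},\ldots,y_{iT})^T$, and let $\widehat f$ be the empirical mass function. With $\|\cdot\|_2$ the $\ell_2$ norm, define the profile distance
$$d_n(\boldsymbol\beta)=\inf_{\boldsymbol\delta,G}\|\widehat f-f_{\boldsymbol\beta,\boldsymbol\delta,G}\|_2 .$$
The parameters range over the sets specified in Section 3, with $\boldsymbol\beta\in B$. Let $\widehat{\boldsymbol\beta}$ minimize $d_n$ over $B$ to within $1/n$. For fixed $0<\alpha<1/2$, put
$$\widehat{\mathcal C}_n=\{\boldsymbol\beta\in B:\ d_n(\boldsymbol\beta)\le(\alpha n)^{-1/2}\}.$$

A confidence set is *honest* if its coverage is at least $1-\alpha$ at every parameter value. Since $E\|\widehat f-f\|_2^2\le1/n$, Markov's inequality shows that $\widehat{\mathcal C}_n$ is honest for every $n$. Neither procedure uses any arithmetic information about $\boldsymbol\beta$. We measure their accuracy together by
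$$\mathcal A_n(\boldsymbol\beta)=\sup_{\boldsymbol\delta,G}E\big\{|\widehat{\boldsymbol\beta}-\boldsymbol\beta|+\operatorname{diam}\widehat{\mathcal C}_n\big\}.$$
The minimax risk over all estimators is
$$\mathcal M_n=\inf_{\widetilde{\boldsymbol\beta}}\sup_{\boldsymbol\beta,\boldsymbol\delta,G}E|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|.$$

## 3 OPTIMAL RATES

Let $\mathbf X$ be the $T\times p$ matrix with rows $\mathbf x_t^T$, let $\mathcal X$ be its column space, and write $\boldsymbol\eta=(\eta_1,\ldots,\eta_T)^T$. Conditions (C1) and (C2) are assumed throughout. Condition (C3) is assumed only where stated.

**(C1)** The matrix $\mathbf X$ has rank $p\ge2$. The set $B\subset\mathbb R^{p-1}$ is nonempty, bounded and open, and $\eta_1$ does not vanish on its closure $\overline B$. The vector $\boldsymbol\delta$ lies in a bounded set, which may be a single point.

**(C2)** The distribution $G$ belongs to the class $\mathcal G$ of all distributions on a compact interval $[w_-,w_+]$ with variance at least $\sigma_0^2$, where $0<\sigma_0^2<(w_+-w_-)^2/12$.

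**(C3)** There are $c,A>0$ such that $\operatorname{dist}(\mathbf a,\mathcal X)\ge c|\mathbf a|^{-A}$ for all $\mathbf a\in\mathbb Z^T\setminus\mathcal X$.

The variance bound in (C2) prevents the index from being absorbed into $\mathbf v_t^T\boldsymbol\delta$. We call $G$ *regular* if its variance exceeds $\sigma_0^2$ and it dominates a positive multiple of Lebesgue measure on some interval. The uniform distribution on $[w_-,w_+]$ is regular.

Condition (C3) is vacuous when $T=p$. By Liouville's inequality it holds whenever $\mathbf X$ has algebraic entries, and by the Borel–Cantelli lemma it holds for almost every $\mathbf X$.

The first theorem gives the worst-case rate. Put $e_n=(\log\log\log n/\log\log n)^{1/2}$.

**Theorem 1.** *Under (C1) and (C2) there is $c>0$ such that $\sup_B\mathcal A_n\le n^{-ce_n}$ for all large $n$. If $B$ contains a resonant point, there is also $C<\infty$ such that, for all large $n$,*
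$$n^{-Ce_n}\le\mathcal M_n\le n^{-ce_n}.\tag{4}$$
*The lower bound holds even when $\boldsymbol\delta$ is known.*

The second theorem identifies the points where the data are much more informative. Its lower bound is stated for honest confidence sets, because an estimator can be superefficient at any chosen point.

**Theorem 2.** *Assume (C1) and (C2), and let $\boldsymbol\beta\in B$.*

*(a) If $\boldsymbol\beta$ is resonant, then $\mathcal A_n(\boldsymbol\beta)=O(n^{-1/2})$.*

*(b) If $\boldsymbol\beta$ is nonresonant and satisfies (3), then $\mathcal A_n(\boldsymbol\beta)\le n^{-1/2+o(1)}$.*

*(c) Suppose that (C3) holds, and that $\boldsymbol\beta$ is nonresonant and violates (3). For every $\boldsymbol\delta$ and every regular $G$, there are $c>0$ and infinitely many $n$ for which every honest confidence set has expected diameter at least $n^{-1/2+c}$ at $(\boldsymbol\beta,\boldsymbol\delta,G)$.*

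Part (b) covers almost every $\boldsymbol\beta$. Indeed, some $r_t$ is a nonconstant linear fractional function of $\boldsymbol\beta$, so it is irrational and not a Liouville number outside a null set.

If the resonant points are dense in $B$, the points violating (3) nevertheless contain a dense $G_\delta$ set. To see this, note that $\bigcap_N\bigcup_{q>N}\{\rho_q<\exp(-q^q)\}$ is a $G_\delta$ set containing every resonant point, and remove those countably many points.

The third theorem turns these facts into a dichotomy for designs. Let $\mathcal S$ be the linear span of $\mathbb Z^T\cap\mathcal X$, and let
$$\mathcal R=\{\boldsymbol\beta\in\mathbb R^{p-1}:\boldsymbol\eta(\boldsymbol\beta)\in\mathcal S\}.$$
This is an affine subspace, possibly empty.

**Theorem 3.** *Assume (C1)–(C3). If $B$ meets $\mathcal R$, then (4) holds. If $\overline B$ does not meet $\mathcal R$, then $\mathcal M_n=n^{-1/2+o(1)}$ and $\sup_B\mathcal A_n=n^{-1/2+o(1)}$.*

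## 4 APPLICATIONS

### 4.1 Dose-response designs

Consider a count analogue of the ultrasound model of Xie et al. (2008),
$$\log E(y_{it}\mid w_i)=\delta_0+w_i(1+\beta x_t),\qquad \beta\in B=(1,2).$$

With doses $x_t=0,1,\ldots,T-1$, we have $\mathcal R=\mathbb R$. The minimax risk obeys (4), however large the fixed number $T$ may be.

With the doses $0,1,\sqrt2$, the only integer vectors in $\mathcal X$ are the constant ones. Hence $\mathcal R=\{0\}$, and the minimax risk is $n^{-1/2+o(1)}$.

The exclusion of zero from $B$ is essential. The value $\beta=0$ is resonant for every choice of doses. Thus (4) holds for every dose design satisfying (C1) as soon as $B$ contains the hypothesis of no dose effect.

### 4.2 The Poisson Lee–Carter model

Take $\mathbf x_t$ and $\mathbf v_t$ to be the $t$th coordinate vector. Then $\boldsymbol\beta$ consists of the loadings relative to the first, and the resonant points are the rational vectors. The minimax risk for the loadings obeys (4) on every nonempty bounded open set, however small. Theorem 2 describes exactly the loadings at which nearly root-n honest inference is possible. They form a set of full measure and of first Baire category.

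## 5 DISCUSSION

Theorem 1 does not depend on treating the scales as random. Suppose that $w_i=w(z_i)$ is an arbitrary sequence whose empirical distribution $G_n$ lies in $\mathcal G$. Then $E\widehat f=f_{\boldsymbol\beta,\boldsymbol\delta,G_n}$, and the proofs of all the upper bounds are unchanged. The distributions used for the lower bound have variances bounded away from $\sigma_0^2$, so independent draws from them form an admissible sequence with probability tending to one. Hence (4) also holds for such fixed scales.

The results are asymptotic. The exponent $e_n$ decreases extremely slowly, and we make no claim about the merits of irrational doses at practical sample sizes. We have not matched the constants in (4), or determined the $o(1)$ terms in Theorems 2 and 3. Theorem 3 leaves out the case in which $\mathcal R$ touches only the boundary of $B$. The proofs use the Poisson likelihood and a design common to all units. They do not cover binary responses, for which the sample space is finite.

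## APPENDIX

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the design and the parameter sets unless stated otherwise. For a vector of counts, $|\mathbf y|=\sum_ty_t$ and $\mathbf y!=\prod_ty_t!$. From now on $z$ is a complex variable. For large $L$ put
$$J_L=\lceil(\log L/\log\log L)^{1/2}\rceil,\qquad\text{so that}\quad J_L^2\log J_L\asymp\log L.$$

### A.1 Representation by Laplace transforms

Let $u=w\eta_1+\mathbf v_1^T\boldsymbol\delta$ and $\gamma_t=\mathbf v_t^T\boldsymbol\delta-r_t\mathbf v_1^T\boldsymbol\delta$. The Poisson means are $\lambda_t=\exp(r_tu+\gamma_t)$. Let $\nu$ be the law of $u$ weighted by $\exp(-\sum_t\lambda_t)$. Split $\mathbf y=(l,\mathbf j)$ with $l=y_1$, and let $\mathbf r,\boldsymbol\gamma$ collect the coordinates $t\ge2$. Then
$$\mathbf y!\,f(\mathbf y)=e^{\mathbf j^T\boldsymbol\gamma}H(l+\mathbf j^T\mathbf r),\qquad H(z)=\int e^{uz}\,\nu(du).\tag{A.1}$$

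By (C1) and (C2), the $\gamma_t$ are bounded, and there is $b\ge1$ such that $|r_t|\le b$ and $\nu$ is supported in $[-b,b]$. The mass of $\nu$ lies in $[c,1]$, and $\iint(u-u')^2\,d\nu\,d\nu\ge c$. For real $x$,
$$(\log H)''(x)=\frac{1}{2H(x)^2}\iint(u-u')^2e^{(u+u')x}\,d\nu\,d\nu.$$
It follows that
$$|H^{(k)}(z)|\le b^ke^{b|z|},\qquad|(\log H)'(x)|\le b,\qquad\min\{H(x),(\log H)''(x)\}\ge ce^{-4b|x|}.\tag{A.2}$$

In Sections A.1–A.3 we compare two parameter values, labelled 0 and 1, with $\|f_1-f_0\|_2\le\Delta=e^{-L}$. A left inverse of $\mathbf X$ maps $(1,\mathbf r^T)^T$ to $(1,\boldsymbol\beta^T)^T/\eta_1$, so
$$|\boldsymbol\beta_1-\boldsymbol\beta_0|\le C|\mathbf r_1-\mathbf r_0|.\tag{A.3}$$

For a triple $(\boldsymbol\theta,\mathbf d,\mathbf g)$ of real vectors of equal length, define
$$\mathcal E(m,\mathbf j)=e^{\mathbf j^T\mathbf g}H_1\{m+\mathbf j^T(\boldsymbol\theta+\mathbf d)\}-H_0(m+\mathbf j^T\boldsymbol\theta),\qquad\varepsilon=\max(|\mathbf d|_\infty,|\mathbf g|_\infty).$$
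We call $(\mathbf r_0,\mathbf r_1-\mathbf r_0,\boldsymbol\gamma_1-\boldsymbol\gamma_0)$ the *natural triple*, and denote its value of $\varepsilon$ by $\varepsilon_*$. For the natural triple, (A.1) gives
$$|\mathcal E(l,\mathbf j)|\le\Delta\,(C|\mathbf y|)^{|\mathbf y|},\qquad\mathbf y=(l,\mathbf j),\tag{A.4}$$
with the convention $0^0=1$.

### A.2 The basic inequality

**Lemma 1.** *Consider any triple with $|\boldsymbol\theta|_\infty\le b$ and $0<\varepsilon\le1$. Let $J\ge C$ and $K\ge J^2$ be integers. Suppose there are count vectors $\mathbf j_1,\ldots,\mathbf j_J$ with $|\mathbf j_i|<J$ and*
$$\|(\mathbf j_i-\mathbf j_{i'})^T\boldsymbol\theta\|\ge\sigma>0\qquad(i\ne i').$$
*Suppose also that $|\mathcal E(m,\mathbf j)|\le\zeta$ for all integers $K\le m\le5K$ and all count vectors with $|\mathbf j|\le J$. Then*
$$1\le e^{CK}\sigma^{-J}(\varepsilon+\zeta/\varepsilon)+\varepsilon^{-1}J^{-JK}.\tag{A.5}$$

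**Proof.** *Step 1: two auxiliary functions.* Put $H=H_1$, $F=(H_0-H_1)/\varepsilon$ and $\tau=\varepsilon+\zeta/\varepsilon$. Expand $\exp(\mathbf j^T\mathbf g+u\,\mathbf j^T\mathbf d)$ to first order under the integral defining $H_1$. At $z=m+\mathbf j^T\boldsymbol\theta$, with $(m,\mathbf j)$ in the stated range, this gives
$$F(z)=(\mathbf j^T\mathbf g/\varepsilon)H(z)+(\mathbf j^T\mathbf d/\varepsilon)H'(z)+O(e^{CK}\tau).\tag{A.6}$$

Define
$$\begin{aligned}W(z)&=H(z)H'(z+1)-H'(z)H(z+1),\\N_g(z)&=F(z)H'(z+1)-F(z+1)H'(z),\\N_d(z)&=H(z)F(z+1)-H(z+1)F(z).\end{aligned}$$
For real $0\le x\le6K$, (A.2) gives
$$W(x)=H(x)H(x+1)\int_x^{x+1}(\log H)''\ge e^{-CK}.$$

Choose $\mathbf k\in\{\pm\mathbf g/\varepsilon,\pm\mathbf d/\varepsilon\}$ having a coordinate $k_t=1$, and let $N$ be the corresponding one of $\pm N_g,\pm N_d$. Using (A.6) at $m$ and $m+1$, we get
$$N(z)=\mathbf j^T\mathbf k\,W(z)+O(e^{CK}\tau)\qquad(K\le m\le5K-1,\ |\mathbf j|\le J).$$
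Now put
$$\begin{aligned}U(z)&=N(z+1)W(z)-N(z)W(z+1),\\V(z)&=N(z+\theta_t)W(z)-N(z)W(z+\theta_t)-W(z)W(z+\theta_t).\end{aligned}$$
Both functions are $O(e^{CK}\tau)$ at $z=m+\mathbf j^T\boldsymbol\theta$ when $K\le m\le5K-2$ and $|\mathbf j|<J$. Both are entire and bounded by $C\varepsilon^{-1}e^{C|z|}$.

*Step 2: interpolation.* Let $x$ be real with $|x-3K|\le b$. Put $s=\lfloor x\rfloor$, and let $t_i$ be the fractional part of $\mathbf j_i^T\boldsymbol\theta$. We interpolate $U$ and $V$ at the $J(2K+1)$ nodes $s+m+t_i$, $|m|\le K$. Since $K\ge J^2$ and $J$ is large, Step 1 applies at every node.

Let $Q(v)=\prod_{|m|\le K}(v-m)$. For $|v|\le1$, both $|Q(v)|$ and the absolute product with any one factor omitted are at most $(K+1)!^2$. For any real $v$, the ordered distances from $v$ to the roots are at least $\|v\|,\frac12,\frac22,\ldots,\frac{2K}2$. Hence
$$|Q(v)|\ge\|v\|\,(2K)!\,4^{-K}\ge\|v\|\,K!^2/(2K+1).$$
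At a root, $|Q'(m)|\ge K!^2$. The nodal polynomial is $\prod_iQ(z-s-t_i)$, so each fundamental Lagrange polynomial is at most $(2K+1)^{3J}\sigma^{-J}$ in absolute value at $x$. The sum of these absolute values is at most $e^{CK}\sigma^{-J}$.

Write the interpolation remainder as Hermite's contour integral over $|z-s|=2J(K+1)$. Each node is within $K+1$ of $x$, and at distance at least $J(K+1)$ from the contour. The remainder is therefore at most $\varepsilon^{-1}e^{CJK}J^{-2JK}$. Thus
$$|U(x)|+|V(x)|\le e^{CK}\sigma^{-J}\tau+\varepsilon^{-1}e^{CJK}J^{-2JK}.\tag{A.7}$$

*Step 3: the two functions cannot both be small.* Let $\phi=N/W$ on the real line. Taking a primitive of $\phi$ shows that
$$\int_{3K}^{3K+1}\{\phi(x+\theta_t)-\phi(x)\}\,dx=\int_{3K}^{3K+\theta_t}\{\phi(x+1)-\phi(x)\}\,dx.$$
The left integrand equals $1+V(x)/\{W(x)W(x+\theta_t)\}$. The right integrand equals $U(x)/\{W(x)W(x+1)\}$. Hence $|U(x)|+|V(x)|\ge e^{-CK}$ for some $x$ with $|x-3K|\le b$. Comparison with (A.7) proves (A.5) for large $J$. ∎

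### A.3 Upper bounds for the distance between parameters

**Lemma 2.** *For large $L$, $\varepsilon_*\le\exp(-cL/J_L)$. If $\boldsymbol\beta_0$ is resonant with denominator $q$, then $\varepsilon_*\le C_q\Delta$ for every $\Delta>0$.*

**Proof.** *Step 1: a first bound.* Fix $t\ge2$ and integers $q\ge1$ and $a$ with $|qr_{0t}-a|\le1/2$. In this proof $\mathcal E$ and $\varepsilon$ refer to the scalar triple
$$\theta=qr_{0t}-a,\qquad d=q(r_{1t}-r_{0t}),\qquad g=q(\gamma_{1t}-\gamma_{0t}).$$
It suffices to bound $\varepsilon$. For integers $j\ge0$ and $m\ge|a|j$, the bound (A.4) applies to $\mathcal E(m,j)$, with $y_1=m-aj$, $y_t=qj$ and all other counts zero.

Suppose $\zeta$ bounds $|\mathcal E(m,j)|$ for $m\in\{|a|,|a|+1\}$ and $j\in\{0,1\}$. For these two values of $m$,
$$|e^gH_1(m+\theta+d)-H_1(m+\theta)|\le\Xi,\qquad\Xi=2\zeta+|\theta|\max_{|x|\le|a|+2}|H_1'(x)-H_0'(x)|.$$
Since $|a|,|d|,|g|\le Cq$, both terms on the left are at least $e^{-Cq}$. Therefore
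$$|g+\log H_1(m+\theta+d)-\log H_1(m+\theta)|\le e^{Cq}\Xi.$$
Subtracting these two relations and using the lower bound for $(\log H_1)''$ bounds $|d|$. The bound for $(\log H_1)'$ then bounds $|g|$. We obtain
$$\varepsilon\le e^{Cq}\Xi.\tag{A.8}$$
At a resonant point we may take $\theta=0$ and $\zeta=C_q\Delta$, which proves the second assertion.

*Step 2: choice of the rational approximation.* Put $J=J_L$, $K_0=\lfloor L/(2\log L)\rfloor$ and $\zeta=\Delta^{1/2}$. The right side of (A.4) is at most $\zeta$ when $|\mathbf y|\le K_0$. By Dirichlet's theorem, choose $q\le8J$ and $a$ with $|\theta|\le1/(8J)$.

For $|x|\le|a|+2\le CJ$, the function $\lambda^x\log\lambda$ is analytic and bounded by $e^{CJ}$ in a fixed ellipse with foci $e^{-b}$ and $e^b$. Its Chebyshev expansion on $[e^{-b},e^b]$, truncated at degree $K_0$, has error at most $e^{CJ-cK_0}$. The monomial coefficients of the truncation have absolute sum at most $e^{CK_0}$. Set $\lambda=e^u$, integrate against $\nu_1-\nu_0$, and use $|H_1(l)-H_0(l)|\le\zeta$ for $l=0,\ldots,K_0$. This gives
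$$|H_1'(x)-H_0'(x)|\le2e^{CJ-cK_0}+e^{CK_0}\zeta.$$
By (A.8) there is therefore $c_1>0$ such that
$$\varepsilon\le e^{CJ}\zeta+|\theta|e^{-2c_1K_0}.$$

If $|\theta|\le\zeta^{1/(8J)}$, the required bound follows. Otherwise $\kappa=\varepsilon/|\theta|$ satisfies $\varepsilon\le\kappa\le e^{-c_1K_0}$, and the required bound follows if $\kappa^2\le\zeta$. It remains to treat the case
$$\zeta<\min(|\theta|^{8J},\kappa^2).$$

*Step 3: spreading the nodes.* The points $j\theta$ may be too close together for Lemma 1, so we dilate the triple. Let
$$s=\max\{1,\kappa^{1/(4J)}/|\theta|\},\qquad\sigma=s|\theta|,\qquad K=\lfloor c_2K_0\rfloor,$$
where $0<c_2\le1/10$ is chosen below. For large $L$ we have $\kappa^{1/(4J)}\le\sigma\le1/(8J)$. Also $|\mathcal E(m,j)|\le\zeta$ for integers $K\le m\le5K$ and $0\le j<8J$, because the corresponding counts are nonnegative and total at most $5K+CJ^2\le K_0$.

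The formula for $\mathcal E(m,v)$ makes sense for real $v$. We claim that
$$|\mathcal E(m,sj)|\le e^{CK}\kappa^2\qquad(K\le m\le5K,\ 0\le j\le J).\tag{A.9}$$
This is immediate when $s=1$, so let $s>1$. Since $|d|,|g|\le|\theta|$, the $k$th derivative of $\mathcal E(m,\cdot)$ on $[0,8Js]$ is bounded by $(C|\theta|)^ke^{CK}$. Lagrange interpolation at $0,\ldots,8J-1$, with the usual derivative remainder, gives
$$|\mathcal E(m,sj)|\le(Cs)^{8J}\zeta+(C\sigma)^{8J}e^{CK}.$$
Here $s^{8J}\zeta\le\sigma^{8J}=\kappa^2$, which proves (A.9).

Apply Lemma 1 to the triple $(s\theta,sd,sg)$, with $j_i=i-1$. Its value of $\varepsilon$ is $\kappa\sigma$, which lies in $[\kappa^{5/4},\kappa]$. Also $\sigma^{-J}\le\kappa^{-1/4}$. Hence
$$1\le e^{CK}\kappa^{1/2}+\kappa^{-5/4}J^{-JK}.$$
The constant $C$ does not depend on $c_2$. Since $\kappa\le e^{-c_1K_0}$, we can fix $c_2$ so that the first term is at most $1/2$. Then $\kappa\le(2J^{-JK})^{4/5}$. The result follows because $JK\log J\asymp L/J$. ∎

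**Lemma 3.** *Let $B_0\subset B$. Suppose that $\underline\rho_q=\inf_{B_0}\rho_q$ is positive for every $q$, and that $\log\log(1/\underline\rho_q)=o(q\log q)$. Then $\varepsilon_*\le\Delta^{1-o(1)}$ as $\Delta\to0$, uniformly over pairs of parameter values with $\boldsymbol\beta_0\in B_0$.*

**Proof.** Fix a large constant $A$, and put
$$J=\lceil A\log L/\log\log L\rceil,\qquad K=\lceil2L/(J\log J)\rceil,\qquad\rho=\min_{q\le J}\underline\rho_q.$$
Then $J\log J\sim A\log L$, and the hypothesis gives $\rho\ge\exp(-L^{1/2})$ for large $L$.

We first construct separated nodes. We claim that for each $q\le J$ there is a set $S_q\subset\mathbb R/\mathbb Z$ of $q$ points $\mathbf j^T\mathbf r_0$, with $|\mathbf j|<q$, whose mutual distances are at least $2^{1-q}\rho$. Take $S_1=\{0\}$.

Given $S_q$, suppose that every point $x+r_{0t}$, with $x\in S_q$ and $t\ge2$, lies at distance less than $2^{-q}\rho$ from some $\pi_t(x)\in S_q$. By the separation, each $\pi_t$ is injective, and so is a permutation of $S_q$. Summing over $x$ gives $\|qr_{0t}\|<q2^{-q}\rho<\rho$ for every $t$. This contradicts the definition of $\rho$. Some point $x+r_{0t}$ can therefore be adjoined to form $S_{q+1}$, and the claim follows.

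Apply Lemma 1 to the natural triple with $\sigma=2^{-J}\rho$. For large $L$ we have $\sigma^{-J}\le e^K$. By (A.4) we may take
$$\zeta=\Delta(CK)^{6K}\le\Delta^{1-13/A}.$$
We may assume $\varepsilon_*\ge\Delta$, so the last term of (A.5) is at most $e^{-L}$. Since $K=o(L/J_L)$, Lemma 2 shows that $e^{CK}\varepsilon_*\to0$. Thus (A.5) gives $\varepsilon_*\le2e^{CK}\zeta\le\Delta^{1-14/A}$ for large $L$. The constant $A$ was arbitrary. ∎

### A.4 Least favorable pairs

**Lemma 4.** *Fix a compact interval $I$ of positive length. Let $q,J,K,m_0$ be positive integers, let $D=qJ$, and suppose $h\asymp1/q$ and $hm_0\asymp K$. Let $c_{km}$, for $0\le k<J$ and $|m|\le m_0$, be real numbers bounded by one in absolute value. If $D\ge C$, there is a real function $\varphi$ on $I$ whose transform $\Phi(z)=\int_Ie^{wz}\varphi(w)\,dw$ satisfies*
$$\Phi^{(k)}(hm)=c_{km},\qquad\|\varphi\|_\infty\le D^{CDK},\qquad|\Phi(z)|\le e^{CD(K+|z|)}.\tag{A.10}$$
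*The constants depend only on $I$ and on the constants implicit in $\asymp$.*

**Proof.** Put $R=hm_0$, $M=J(2m_0+1)\asymp DK$ and $\Omega(z)=\prod_{|m|\le m_0}(z-hm)^J$. Let $P$ be the Hermite interpolant of the data, of degree less than $M$, and let $P_m(s)=\sum_{k<J}c_{km}(s-hm)^k/k!$. For $|z|=2R$, partial fractions give
$$P(z)=\Omega(z)\sum_m\frac1{2\pi i}\oint_{|s-hm|=h/2}\frac{P_m(s)\,ds}{\Omega(s)(z-s)}.$$
On the small circles, $|P_m|\le C$ and
$$|\Omega|\ge\{(h/2)^{2m_0+1}m_0!^2\}^J\ge(cR)^M.$$
On $|z|=2R$ we have $|\Omega|\le(3R)^M$, and so $|P|\le C^M$ there. Cauchy's estimates now yield
$$\max_k|P^{(k)}(0)|\le(CD)^M,\qquad|P(z)|\le C^M(1+|z|/R)^M\le e^{CD(K+|z|)}.$$

Let $\varphi_0$ be the polynomial of degree at most $2M$ with $\int_Iw^k\varphi_0(w)\,dw=P^{(k)}(0)$ for $k\le2M$. The $k$th orthonormal Legendre polynomial on $I$ has supremum norm and absolute coefficient sum at most $C^{k+1}$. Expanding in these polynomials gives $\|\varphi_0\|_\infty\le(CD)^M$. The transform $\Phi_0$ of $\varphi_0$ has the same Taylor coefficients as $P$ through order $2M$, so
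$$|\Phi_0(z)-P(z)|\le(CD)^M\sum_{k>2M}\frac{(C|z|)^k}{k!}\le(C/D)^Me^{CD|z|}.$$
The last step uses $\sum_{k>2M}x^k/k!\le D^{-2M}e^{Dx}$ for $x\ge0$.

On $|z|\le R+1$ this error is at most $(C/D)^M$, with a larger $C$. By Cauchy's estimates, every interpolation condition holds with error at most $J!\,(C/D)^M$. This is at most $1/2$ for large $D$, since $J!\le D^J$ and $M\ge3J$.

The linear map $(c_{km})\mapsto\{\Phi_0^{(k)}(hm)\}$ is therefore within $1/2$ of the identity in the supremum operator norm. Its inverse has norm at most 2. Applying the construction to the inverse image of the given data proves (A.10). ∎

**Lemma 5.** *Fix $\boldsymbol\delta$ and a regular $G$, on which the constants below may depend. Let $\boldsymbol\beta^\circ$ be resonant with denominator $q$. Let $\boldsymbol\beta=\boldsymbol\beta^\circ+\boldsymbol\xi$, where $|\boldsymbol\xi|\le1$ and the segment from $\boldsymbol\beta^\circ$ to $\boldsymbol\beta$ lies in $B$. Let $J,K$ be positive integers such that $D=qJ$ satisfies $C\le D\le c\log K$. For a sufficiently large constant $C_1$, put*
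$$\kappa=D^{-C_1DK},\qquad\boldsymbol\beta'=\boldsymbol\beta^\circ+\boldsymbol\xi/(1+\kappa).$$
*Then there is $G'\in\mathcal G$ such that $f=f_{\boldsymbol\beta,\boldsymbol\delta,G}$ and $f'=f_{\boldsymbol\beta',\boldsymbol\delta,G'}$ satisfy*
$$\|\sqrt{f'}-\sqrt f\|_2\le\kappa\big(|\boldsymbol\xi|^Je^{CDK}+K^{-K/4}\big).\tag{A.11}$$
*The constants do not depend on $q$, $\boldsymbol\beta^\circ$ or $\boldsymbol\xi$.*

**Proof.** Let $A_{\boldsymbol\beta}(w)=\exp(-\sum_t\lambda_t)\in[c,1]$ and $\varpi(\mathbf y)=\exp(\sum_ty_t\mathbf v_t^T\boldsymbol\delta)/\mathbf y!$. Then
$$f(\mathbf y)=\varpi(\mathbf y)\,\mathcal L\{\mathbf y^T\boldsymbol\eta(\boldsymbol\beta)\},\qquad\mathcal L(z)=\int e^{wz}A_{\boldsymbol\beta}(w)\,G(dw).$$

Put $h=|\eta_1(\boldsymbol\beta^\circ)|/q$. By resonance, $z_{\mathbf y}=\mathbf y^T\boldsymbol\eta(\boldsymbol\beta^\circ)$ belongs to $h\mathbb Z$. Since $\boldsymbol\eta$ is affine,
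$$\mathbf y^T\boldsymbol\eta(\boldsymbol\beta)=z_{\mathbf y}+s_{\mathbf y},\qquad\mathbf y^T\boldsymbol\eta(\boldsymbol\beta')=z_{\mathbf y}+s_{\mathbf y}/(1+\kappa),$$
where $|z_{\mathbf y}|\le C_0|\mathbf y|$ and $|s_{\mathbf y}|\le C_0|\boldsymbol\xi||\mathbf y|$ for a constant $C_0$.

Let $I$ be a compact interval on which $G$ dominates a positive multiple of Lebesgue measure. Use Lemma 4 with $m_0=\lceil C_0K/h\rceil$ and
$$c_{km}=\kappa^{-1}\{(1+\kappa)^k-1\}\mathcal L^{(k)}(hm).$$
These numbers are bounded by $e^{CDK}$ uniformly in $0<\kappa\le1$. After rescaling, (A.10) holds with constants independent of $\kappa$. We may therefore choose $C_1$ so that $\kappa(1+\|\varphi\|_\infty)\le1/D$.

For large $D$, the measure
$$\{A_{\boldsymbol\beta}(w)\,G(dw)+\kappa\varphi(w)\mathbf 1_I(w)\,dw\}/A_{\boldsymbol\beta'}(w)$$
is nonnegative and within $C/D$ of $G$ in total variation. Its normalization $G'$ thus belongs to $\mathcal G$. The function
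$$\widetilde f(\mathbf y)=\varpi(\mathbf y)\,(\mathcal L+\kappa\Phi)\{\mathbf y^T\boldsymbol\eta(\boldsymbol\beta')\}$$
is a positive multiple of $f'$. Moreover $\widetilde f(\mathbf y)-f(\mathbf y)=\varpi(\mathbf y)\Psi_{\mathbf y}(s_{\mathbf y})$, where
$$\Psi_{\mathbf y}(s)=(\mathcal L+\kappa\Phi)\{z_{\mathbf y}+s/(1+\kappa)\}-\mathcal L(z_{\mathbf y}+s).$$

On the disc $|s|\le C_0(|\mathbf y|+1)$, (A.10) and the bound $|\mathcal L'(z)|\le Ce^{C|z|}$ give $|\Psi_{\mathbf y}(s)|\le\kappa e^{CD(K+|\mathbf y|)}$. If $|\mathbf y|\le K$, the interpolation conditions make $\Psi_{\mathbf y}$ vanish to order at least $J$ at zero. Using the Schwarz lemma in that case,
$$|\Psi_{\mathbf y}(s_{\mathbf y})|\le\begin{cases}\kappa|\boldsymbol\xi|^Je^{CDK},&|\mathbf y|\le K,\\ \kappa e^{CD|\mathbf y|},&|\mathbf y|>K.\end{cases}$$

Normalizing a vector at most doubles its distance from a unit vector. Also $\mathcal L(x)\ge ce^{-C|x|}$ for real $x$, and $\sum_{|\mathbf y|=k}1/\mathbf y!=T^k/k!$. Hence
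$$\|\sqrt{f'}-\sqrt f\|_2^2\le4\sum_{\mathbf y}\frac{(\widetilde f-f)^2}{f}\le\kappa^2\Big\{|\boldsymbol\xi|^{2J}e^{CDK}+\sum_{k>K}\frac{e^{CDk}}{k!}\Big\}.$$
Since $k!\ge(k/e)^k$, the last sum is at most $K^{-K/2}$ when $D\le c\log K$ with $c$ small. This proves (A.11). ∎

### A.5 Proofs of the theorems

Let $\omega(\boldsymbol\beta,\Delta)$ be the supremum of $|\boldsymbol\beta_1-\boldsymbol\beta|$ over pairs of parameter values with $\boldsymbol\beta_0=\boldsymbol\beta$ and $\|f_1-f_0\|_2\le\Delta$. By the triangle inequality,
$$|\widehat{\boldsymbol\beta}-\boldsymbol\beta|+\operatorname{diam}\widehat{\mathcal C}_n\le3\,\omega\{\boldsymbol\beta,\ 2\|\widehat f-f\|_2+2(\alpha n)^{-1/2}\}.\tag{A.12}$$
The bounded differences inequality gives $\Pr\{\|\widehat f-f\|_2>(1+x)n^{-1/2}\}\le e^{-x^2}$ for $x>0$. As $B$ is bounded, for large $n$ we have
$$\mathcal A_n(\boldsymbol\beta)\le3\,\omega(\boldsymbol\beta,n^{-1/2}\log n)+C/n.\tag{A.13}$$

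For the lower bounds, suppose that $n\|\sqrt{f'}-\sqrt f\|_2^2\to0$. Then the total variation distance between the two sample laws tends to zero. Every estimator has risk at least $\{1/2-o(1)\}|\boldsymbol\beta-\boldsymbol\beta'|$ at one of the two parameter values. Under $f$, every honest confidence set contains both $\boldsymbol\beta$ and $\boldsymbol\beta'$ with probability at least $1-2\alpha-o(1)$.

**Proof of Theorem 1.** The upper bound follows from (A.3), (A.13) and Lemma 2.

For the lower bound, fix a resonant $\boldsymbol\beta^\circ\in B$, a value of $\boldsymbol\delta$ and a regular $G$. Apply Lemma 5 with
$$L=\log n,\qquad J=J_L,\qquad K=\lceil8L/\log L\rceil,\qquad|\boldsymbol\xi|=n^{-1/J}.$$
Since $q$ is fixed, $D\to\infty$ and $D=o(\log K)$, so the lemma applies for large $n$. We have $e^{CDK}=n^{o(1)}$ and $K^{-K/4}=n^{-2+o(1)}$. The right side of (A.11) is therefore at most $n^{-1+o(1)}$. On the other hand,
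$$|\boldsymbol\beta-\boldsymbol\beta'|\ge\kappa|\boldsymbol\xi|/2\ge\exp(-CJK\log J-L/J)\ge n^{-Ce_n}.$$
This proves (4). ∎

**Proof of Theorem 2.** Part (a) follows from (A.3), (A.12) and the second assertion of Lemma 2. Part (b) follows from (A.3), (A.13) and Lemma 3 with $B_0=\{\boldsymbol\beta\}$.

For (c), constants may depend on $\boldsymbol\beta$. Since $\rho_q\le1/2$, the left side of (3) is bounded below. Failure of (3) therefore gives an infinite sequence of $q$ along which $\log\log(1/\rho_q)\ge c\,q\log q$.

Let $\mathbf a$ be an integer vector nearest to $q\boldsymbol\eta(\boldsymbol\beta)/\eta_1(\boldsymbol\beta)$. Then $a_1=q$, $|\mathbf a|\le Cq$ and $\operatorname{dist}(\mathbf a,\mathcal X)\le C\rho_q$. By (C3), $\mathbf a\in\mathcal X$ for all large $q$ in the sequence. Apply a left inverse of $\mathbf X$ to $\mathbf a$ and divide by the first coordinate. This produces a point $\boldsymbol\beta^\circ$ that is resonant with denominator $q$, and $\boldsymbol\xi=\boldsymbol\beta-\boldsymbol\beta^\circ$ satisfies $0<|\boldsymbol\xi|\le C\rho_q$. The segment joining the two points eventually lies in $B$.

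Put $\ell=\log(1/|\boldsymbol\xi|)$. Then $q\log q\le C\log\ell$, and in particular $q=o(\log\ell)$. Lemma 5 applies with $J=2$ and $K=\lceil9\ell/\log\ell\rceil$. Here $DK=o(\ell)$ and $DK\log D\le C\ell$. For large $q$ it follows that
$$\|\sqrt{f'}-\sqrt f\|_2\le\kappa|\boldsymbol\xi|^{3/2},\qquad\kappa\ge|\boldsymbol\xi|^C.$$
Choose $n=\lceil\kappa^{-2}|\boldsymbol\xi|^{-5/2}\rceil$. Then $n\to\infty$, $n\le|\boldsymbol\xi|^{-C}$ and $n\|\sqrt{f'}-\sqrt f\|_2^2\to0$. Finally,
$$|\boldsymbol\beta-\boldsymbol\beta'|\ge\kappa|\boldsymbol\xi|/2\ge n^{-1/2}|\boldsymbol\xi|^{-1/4}/2\ge n^{-1/2+c}.$$
Decreasing $c$ absorbs the factor $1-2\alpha-o(1)$. ∎

**Proof of Theorem 3.** Suppose $\boldsymbol\beta\in B\cap\mathcal R$. Rational vectors are dense in $\mathcal S$, so we can approximate $\boldsymbol\eta(\boldsymbol\beta)$ by one. Applying a left inverse of $\mathbf X$ and dividing by the first coordinate gives a resonant point arbitrarily close to $\boldsymbol\beta$. Theorem 1 then gives (4).

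Suppose instead that $\overline B\cap\mathcal R=\emptyset$. By compactness, $\operatorname{dist}(\boldsymbol\eta/\eta_1,\mathcal S)\ge c$ on $\overline B$. Given $q$ and $\boldsymbol\beta\in B$, let $\mathbf a$ be an integer vector nearest to $q\boldsymbol\eta/\eta_1$. If $\mathbf a\in\mathcal X$, then $\mathbf a\in\mathcal S$, and so $\rho_q\ge c$. Otherwise (C3) gives $\rho_q\ge cq^{-A}$. Lemma 3 therefore applies with $B_0=B$, and (A.3) and (A.13) give
$$\mathcal M_n\le\sup_B\mathcal A_n\le n^{-1/2+o(1)}.$$

For the reverse inequality, hold $\boldsymbol\delta$ and $G$ fixed. The Kullback–Leibler divergence per unit between $\boldsymbol\beta$ and $\boldsymbol\beta'$ is at most $C|\boldsymbol\beta-\boldsymbol\beta'|^2$, even if the scale is observed. Two points at distance $cn^{-1/2}$ then give $\mathcal M_n\ge c'n^{-1/2}$. ∎
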